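\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\capacity}{cap}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\res}{res}

\begin{document}

\title{The Complexity of Dynamic Flows with a Single Capacity Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dynamic Flows with a Single Capacity Change}
\institute{}
\maketitle

\begin{abstract}
In a dynamic flow, or flow over time, traversing an edge takes time. Maximum dynamic flows in a network that never changes can be computed efficiently. Bl\"asius, Feilhauer, and Westenfelder proved that, with a finite time horizon and no storage at vertices, one capacity change makes the problem weakly NP-hard.

We strengthen this theorem in two directions, for integer data encoded in binary and still with only one capacity change. First, the decision problem is PSPACE-complete, even on one fixed acyclic series-parallel graph. Second, on series-parallel graphs with $m$ edges it is NP-hard to approximate the flow value within $2^{m^{1-\eps}}$ for any fixed $\eps>0$, whereas a factor of $2^{O(m)}$ is achievable on all acyclic graphs. In contrast, we find a minimum cut in polynomial time if the change is sufficiently far from both ends of the considered time interval. This proves the conjecture of the same authors on a single capacity change with infinite considered time.
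\end{abstract}

\section{Introduction}

Dynamic flows describe transport through a network whose edges have a transit time in addition to a capacity. The task is to move as much flow as possible from a source to a target before a time horizon. For networks that do not change, Ford and Fulkerson~\cite{ff} solved it with one static minimum-cost flow computation.

When capacities depend on time, much depends on whether flow may wait at vertices. With unlimited storage, piecewise constant capacities can be handled in polynomial time~\cite{ht,sc}. Without storage, which is the setting of this paper, time-dependent shortest paths are already NP-hard~\cite{zeitz}. As noted by Chawla and Sheridan~\cite{cs}, the underlying reduction from subset sum makes it hard to decide whether any flow reaches the target, which rules out approximation. This argument has to constrain both the departure and the arrival time. It does not apply to a single capacity change, where shortest path computations decide whether the flow value is positive.

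The case of a single change was studied by Bl\"asius, Feilhauer, and Westenfelder~\cite{bfw}. Their main theorem states that it is weakly NP-hard, even on acyclic graphs. They also showed that optimal flows and cuts may have to change exponentially often, and they left open whether the problem is in NP. Their reduction uses a graph that grows with the instance, and the relative gap between its yes- and no-instances is exponentially small. It therefore excludes neither efficient algorithms for small graphs nor an approximation scheme.

In this paper, we exclude both. We prove that the problem with one capacity change is PSPACE-complete on a fixed acyclic series-parallel graph, which has five vertices and a constant number of parallel edges. The input thus consists of constantly many integers. In particular, the problem is not in NP unless $\text{NP}=\text{PSPACE}$. The closest result for fixed graphs that we know of is due to Kamiyama~\cite{kamiyama} and concerns a different problem: dynamic flows with a cost bound are PP-hard on a fixed graph.

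Concerning approximation, let $m$ be the number of edges and $N$ the length of the input. For one capacity change on series-parallel graphs, we show that the factors $2^{m^{1-\eps}}$ and $2^{N^{1/2-\eps}}$ are NP-hard to achieve. Both exponents are best possible for acyclic graphs, where we give a polynomial-time $2^{O(\min\{m,\sqrt N\})}$-approximation. Our hardness results carry over to one transit time change with a finite horizon, and to two capacity changes with infinite considered time. They need large numbers, as they must, because the problem has a pseudo-polynomial algorithm.

For one capacity change and infinite considered time, it was conjectured in~\cite{bfw} that a minimum cut can be found in polynomial time. We prove this conjecture. Our algorithm also works for a finite horizon $T$, provided that the change is far enough from both $0$ and $T$. Hence a single capacity change causes hardness only in combination with a nearby end of the time interval.

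\section{Preliminaries}

We use the model of~\cite{bfw}. A \emph{dynamic flow network} consists of a directed graph $G=(V,E)$, a source $s$, a target $t$, and a time horizon $T$. Every edge $e$ has a transit time $\tau_e\ge0$ and a piecewise constant capacity $u_e(\theta)\ge0$, given as a list of its pieces, which bounds the rate at which flow enters $e$ at time $\theta$. Flow cannot be stored at vertices. Parallel edges are allowed; they can be removed by subdivision. We assume that no edge enters $s$ or leaves $t$. All numbers, including the times of changes, are integers in binary encoding, and intervals denote sets of integers.

The \emph{time-expanded network} has a \emph{copy} $(v,\theta)$ of each vertex for each $\theta\in[0,T)$. For each edge $e=(v,w)$ it has a copy from $(v,\theta)$ to $(w,\theta+\tau_e)$ of capacity $u_e(\theta)$ whenever both ends exist. A \emph{cut} is a set $X$ of vertex copies that contains all copies of $s$ and no copy of $t$. Its capacity $\capacity(X)$ is the total capacity of the edge copies leaving it. A vertex $v$ \emph{changes partition} at time $\theta$ if $X$ contains exactly one of $(v,\theta-1)$ and $(v,\theta)$.

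Averaging a continuous-time flow over unit intervals gives a static flow of the same value in the time-expanded network. Conversely, flows and cuts of this network yield continuous-time ones that are constant on unit intervals. We can thus work in the time-expanded network throughout. Its maximum flow value $\val(G)$ equals its minimum cut capacity. The \emph{dynamic flow problem} asks whether $\val(G)\ge F$ for a given integer $F$. Piecewise constant transit times are treated in the same way, with $\tau_e(\theta)$ in place of $\tau_e$.

Networks with one capacity change have the following \emph{normal form}. Suppose that the edge $(a_0,b_0)$ with transit time $\tau$ changes between the capacities $u'\neq u''$. Replace it by a static edge of capacity $\min\{u',u''\}$ and a parallel path $a_0,a,b,b_0$, whose edges have transit times $0,0,\tau$ and capacity $|u'-u''|$. The middle edge $e^*=(a,b)$ is \emph{open} while the original edge has its larger capacity, and has capacity zero otherwise. This preserves the flow value, and dropping $a$ and $b$ from a minimum cut gives a minimum cut of the original network. Moreover, reversing all edges, exchanging $s$ and $t$, and replacing $\theta$ by $T-1-\theta$ turns an edge $e^*$ that closes at time $\theta_0$ into one that opens at time $T-\theta_0$.

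\section{Computational Complexity on a Fixed Graph}
\label{sec:pspace}

We start with the upper bound. It combines the standard reduction from flows to matchings~\cite{csv,kuw} with the fact that the existence of a perfect matching in a bipartite graph can be decided in polylogarithmic space. This fact holds because the problem is in NC~\cite{cggrt} and uniform circuits of polylogarithmic depth can be evaluated in polylogarithmic space~\cite{borodin}. The earlier quasi-NC algorithm~\cite{fgt} would also suffice.

\begin{lemma}
\label{lem:membership}
The dynamic flow problem with piecewise constant capacities and transit times is in PSPACE.
\end{lemma}
\begin{proof}
Split every edge of the time-expanded network into parallel edges of capacity one. Build a bipartite graph with a left and a right vertex for each unit edge, and with $F$ extra vertices on each side. The left vertex of $e$ is adjacent to the right vertices of $e$ and of all edges that start where $e$ ends. The extra left vertices are adjacent to the right vertices of edges leaving a copy of $s$. The extra right vertices are adjacent to the left vertices of edges entering a copy of $t$.

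Given $F$ edge-disjoint paths, we get a perfect matching by matching along the paths and matching each unused edge to itself. Conversely, following a perfect matching from the extra left vertices yields $F$ edge-disjoint walks to copies of $t$. The bipartite graph has exponential size, and its adjacency relation can be evaluated in polynomial time. We run the polylogarithmic-space algorithm on it and recompute input bits when they are needed.
\qed
\end{proof}

The hardness proof has three steps. We first simulate a machine by a fixed network in a more generous model. We then reduce this network to two inner vertices, and finally produce all its time dependence with one edge.

\subsection{Simulating a Counter Machine}

In a \emph{window network}, each edge $e$ has a capacity $u_e$, an integer transit time $\tau_e$ of either sign, and a bounded interval $I_e$, its \emph{window}. Its time expansion has vertex set $V\times\Z$ and contains the copies of $e$ that start at a time in $I_e$. Loops are allowed, but there is no edge into $s$, out of $t$, or from $s$ to $t$.

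A \emph{counter machine} is a deterministic finite program with $d$ counters that hold nonnegative integers. An instruction increments a counter, decrements a positive counter, or branches on whether a counter is zero. We use the classical simulation of Turing machines that stores the two halves of the tape as numbers~\cite{fmr,minsky}. For every language in PSPACE, it gives a counter machine with the following property. From a word $w$, one can compute in polynomial time integers $n_w$ and $B\ge2$ such that the machine, started with the counters $(n_w,0,\dots,0)$, keeps all counters below $B$ and accepts if and only if $w$ is in the language. We may assume that it clears all counters before accepting.

Below, the current time encodes the counters. Packing a machine's memory into one bounded number is familiar from one-counter automata; compare~\cite{fj}. The point here is that a constant number of edges can test a digit of this number.

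\begin{lemma}
\label{lem:window}
There is a directed graph such that deciding $\val(W)\ge F$ is PSPACE-hard for window networks $W$ on this graph.
\end{lemma}
\begin{proof}
Fix a counter machine for a PSPACE-complete language. View its program as a directed graph with one node per instruction, a start node without incoming arcs, and an accepting node without outgoing arcs. Behind each test, insert one auxiliary node for each of the two outcomes.

We encode counter values $c_1,\dots,c_d$ by the time $\sum_i c_iB^{i-1}$ and set $H=2B^d$. An arc has \emph{shift} $B^{i-1}$ if it leaves an increment of counter $i$, shift $-B^{i-1}$ if it leaves a decrement of counter $i$, and shift $0$ otherwise. Each node $r$ gets a set $Z_r$ of admissible times. It is $\{n_w\}$ for the start node and $\{0\}$ for the accepting node. For every other node,
\[
Z_r=\{\theta\in[0,H)\mid \theta\bmod p_r\in J_r\},
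\]
where
\[
(p_r,J_r)=
\begin{cases}
(B^i,[0,B^{i-1})) & \text{if $r$ stands for the outcome $c_i=0$,}\\
(B^i,[B^{i-1},B^i)) & \text{if $r$ stands for the outcome $c_i>0$,}\\
(1,\{0\}) & \text{otherwise.}
\end{cases}
\]
Let $K=\{(r,\theta)\mid\theta\in Z_r\}$, and let $\kappa_0,\kappa_1\in K$ be the pairs belonging to the start node and the accepting node. A \emph{step} leads from $(r,\theta)\in K$ to $(r',\theta+\delta)\in K$ if there is an arc $(r,r')$ with shift $\delta$. The steps from $\kappa_0$ onward reproduce the run of the machine, because no digit leaves $[0,B)$ and only the correct outcome of a test is admissible. So the machine accepts if and only if steps lead from $\kappa_0$ to $\kappa_1$.

Consider the bipartite graph with sides $K\setminus\{\kappa_1\}$ and $K\setminus\{\kappa_0\}$ in which $\kappa$ is adjacent to $\kappa'$ if $\kappa=\kappa'$ or a step leads from $\kappa$ to $\kappa'$. A path from $\kappa_0$ to $\kappa_1$ gives a perfect matching, with all other pairs matched to themselves. Conversely, a perfect matching is an injective map whose image misses $\kappa_0$. Iterating it from $\kappa_0$ never repeats a pair, so it follows steps and ends in $\kappa_1$. Hence the machine accepts if and only if there is a matching of size $F=|K|-1$.

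It remains to express this matching problem by a window network $W$. Unless stated otherwise, an edge $e$ has capacity $1$, transit time $0$, and the window consisting of all $\theta$ with $\theta,\theta+\tau_e\in[0,H)$. There is a vertex $r^+$ for each node $r$ except the accepting one, and a vertex $r^-$ for each node except the start node. An arc $(r,q)$ with shift $\delta$ becomes an edge $(r^+,q^-)$ with transit time $\delta$. For the start node $r$ we add $(s,r^+)$ with window $\{n_w\}$, and for the accepting node $r$ we add $(r^-,t)$ with window $\{0\}$. For every other node $r$ we add the edge $(r^+,r^-)$ and two vertices $g_r,h_r$ with the following edges.
\begin{itemize}
\item The edge $(s,g_r)$ with capacity $H$ and window $J_r$, a loop at $g_r$ with capacity $H$ and transit time $p_r$, and the edge $(g_r,r^+)$.
\item The edge $(r^-,h_r)$, a loop at $h_r$ with capacity $H$ and transit time $-p_r$, and the edge $(h_r,t)$ with capacity $H$ and window $J_r$.
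\end{itemize}
Flow can reach $(g_r,\theta)$ exactly if $\theta\in Z_r$, and the capacity $H$ suffices to bring one unit to all these copies simultaneously. Thus $(r^+,\theta)$ has a supply of one unit if $\theta\in Z_r$ and no supply otherwise. Symmetrically, $(r^-,\theta)$ can pass one unit to $t$ if $\theta\in Z_r$ and nothing otherwise. So $\val(W)$ is the maximum size of a matching. The graph of $W$ depends only on the machine, and all numbers can be computed in polynomial time.
\qed
\end{proof}

\subsection{From Many Windows to One Change}

A \emph{transport instance} has left and right vertices, in addition to $s$ and $t$, and three kinds of edges. A \emph{supply} $(y,u,I)$ is an edge from $s$ to a left vertex $y$ with capacity $u$, transit time $0$, and window $I$. A \emph{demand} $(y,u,I)$ is such an edge from a right vertex $y$ to $t$. A \emph{link} $(y,y',\tau)$ is an edge from a left vertex $y$ to a right vertex $y'$ with transit time $\tau$, which has infinite capacity at all times.

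The first step of the next proof is the textbook transformation that removes edge capacities~\cite{amo}. Hoppe and Tardos~\cite{ht} use a gadget of the same kind for edges with windows.

\begin{lemma}
\label{lem:transport}
Given a window network $W$, one can compute in polynomial time integers $C,H,\Delta$ and a transport instance of value $\val(W)+\Delta$ with the following properties.
\begin{enumerate}
\item There is only one left vertex $v$ and one right vertex $z$.
\item All supply windows have length $H$, and all links have positive transit time.
\item All windows lie in $[0,CH)$, and so does every supply window shifted by the transit time of any link.
\item The numbers of supplies, demands, and links, as well as $C$, depend only on the graph of $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Translate time and choose $H\ge1$ such that $I_e$ and $I_e+\tau_e$ lie in $[0,H)$ and $|\tau_e|\le H$ for all edges $e$. In a transport instance, the cheapest way to extend a choice of left copies to a cut is to add exactly the right copies that are linked from a chosen copy. We only consider cuts of this form.

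\emph{Removing capacities.} The vertices of $W$ other than $s$ and $t$ become the left vertices. An edge $e=(s,y)$ becomes the supply $(y,u_e,I_e+\tau_e)$. An edge $e=(y,t)$ becomes a right vertex $z_e$ with the link $(y,z_e,0)$ and the demand $(z_e,u_e,I_e)$. Neither replacement affects the capacity of a cut. Every other edge $e=(y,y')$ becomes a right vertex $z_e$ with links $(y,z_e,\tau_e)$ and $(y',z_e,0)$, the demand $(z_e,u_e,I_e+\tau_e)$, and the supply $(y',u_e,I_e+\tau_e)$. For $\theta\in I_e$, let $\xi,\xi'\in\{0,1\}$ indicate whether $(y,\theta)$ and $(y',\theta+\tau_e)$ are in the cut. At time $\theta+\tau_e$, the new demand and supply contribute
\[
u_e\max\{\xi,\xi'\}+u_e(1-\xi')=u_e\,\xi(1-\xi')+u_e .
\]
This is the contribution of the original edge copy plus $u_e$. So all cut capacities grow by the same known amount.

\emph{Equal supply windows.} Replace each supply $(y,u,[l,h))$ by $(y,u,[l,l+H))$, and add a new right vertex $y'$ with the link $(y,y',0)$ and the demand $(y',u,[h,l+H))$, whose window may be empty. Each $\theta\in[h,l+H)$ adds exactly $u$ to every cut, whether or not it contains $(y,\theta)$. Let $\Delta$ be the total increase in these two steps. All windows now lie in $[0,2H)$.

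\emph{Merging vertices.} Let $k$ be the number of vertices. Label the left vertices with distinct $i\in[0,k)$ and the right vertices with distinct $j\in[1,k]$. Move the supplies of $i$ to $v$ and translate their windows by $4Hi$. Move the demands of $j$ to $z$ and translate their windows by $4Hkj$. Replace each link $(i,j,\tau)$ by $(v,z,4H(kj-i)+\tau)$, which has positive transit time.

Every connection between a supply and a demand is preserved. Conversely, suppose that the new link joins the times $4Hi'+\theta$ and $4Hkj'+\theta'$, where $\theta,\theta'\in[0,2H)$. Then
\[
4H\bigl((kj-i)-(kj'-i')\bigr)=\theta'-\theta-\tau .
\]
The right-hand side has absolute value less than $3H$, so both sides vanish. Hence $i=i'$, $j=j'$, and $\theta'=\theta+\tau$. No new connection arises, and the value is unchanged. The third property holds with $C=4k^2+4k$, and the fourth holds by construction.
\qed
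\end{proof}

An edge at the source that closes at time $H$ emits a pulse of length $H$. Delayed parts of this pulse can serve as the supplies. To obtain the demands, we use further parts of the pulse to occupy the edge into $t$ whenever a demand is inactive.

\begin{theorem}
\label{thm:pspace}
There is an acyclic series-parallel multigraph $G^*$ with five vertices such that the dynamic flow problem on $G^*$ is PSPACE-complete, even if the only change is that the unique edge leaving $s$ drops to capacity zero once.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:membership}. For hardness, apply Lemma~\ref{lem:transport} to the networks $W$ of Lemma~\ref{lem:window}. Let $\Omega=CH$, let $c$ be the sum of the capacities of all demands, and choose any $T\ge3\Omega$. We build a network $G$ on the vertices $s,x,v,z,t$ with the following edges.
\begin{itemize}
\item For each supply $(v,u,[l,l+H))$, an edge $(x,v)$ with capacity $u$ and transit time $\Omega+l$.
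\item For each demand $(z,u,[l,h))$ and each $i\in[1,C]$, two edges $(x,z)$ with capacity $u$ and transit times $\Omega+l-iH$ and $\Omega+h+(i-1)H$.
\item For each link, an edge $(v,z)$ with the same transit time and capacity $U$, where $U$ is the total capacity of the edges leaving $x$.
\item An edge $(z,t)$ with capacity $c$ and transit time $0$.
\item An edge $(s,x)$ with transit time $0$, whose capacity is $U$ before time $H$ and zero from then on.
\end{itemize}
All transit times are nonnegative. The graph is acyclic and series-parallel, and it is the same for all inputs.

The capacity $U$ is never a restriction. So the copies $(x,\theta)$ with $\theta<H$ act as sources, and the other copies of $x$ receive nothing. The edges $(x,v)$ and $(v,z)$ then reproduce the supplies and links, delayed by $\Omega$. By the third property in Lemma~\ref{lem:transport}, flow through $v$ reaches $z$ only during $[\Omega,2\Omega)$.

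Let $\phi(\theta)$ be the total capacity of the copies of edges $(x,z)$ that start before time $H$ and end in $(z,\theta)$. A copy $(z,\theta)$ with $\theta\notin[\Omega,2\Omega)$ receives flow only over these edges and contributes $\min\{\phi(\theta),c\}$ to the value.

Now let $\theta\in[\Omega,2\Omega)$. The arrival intervals of the edges created for a demand $(z,u,[l,h))$ partition $[l,\Omega+l)\cup[\Omega+h,2\Omega+h)$. This set contains $\theta$ if and only if $\theta-\Omega\notin[l,h)$. Therefore $c-\phi(\theta)$ is the total demand at time $\theta-\Omega$. Reduce both the capacity from the sources to $(z,\theta)$ and the capacity from $(z,\theta)$ to $t$ by $\phi(\theta)$. This lowers every cut by $\phi(\theta)$, and what remains is the delayed transport instance. Altogether,
\[
\val(G)=\val(W)+\Delta+\sum_{\theta\in[0,3\Omega)}\min\{\phi(\theta),c\}.
\]
The function $\phi$ has a constant number of pieces, so the sum can be computed in polynomial time.
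\qed
\end{proof}

\section{The Complexity of Approximation}
\label{sec:approx}

The preceding reduction adds a large amount to the flow value and says little about approximation. For this we use a different observation. If a large pulse spreads through a network and leaves over an edge of capacity one, the flow value counts the distinct transit times of paths. As in~\cite{bfw}, we generate ranges of transit times by chains of parallel edges whose transit times grow in powers of two.

A \emph{$\rho$-approximation} outputs a number between $\val(G)/\rho$ and $\val(G)$. Recall that $m$ is the number of edges and $N$ is the input length. We reduce from the NP-hard \emph{max-cut problem}~\cite{gjs}: given a simple undirected graph and an integer $\gamma_0$, is there a two-coloring of the vertices with at least $\gamma_0$ bichromatic edges?

\begin{theorem}
\label{thm:inapprox}
For every fixed $\eps\in(0,\frac12)$, it is NP-hard to approximate the maximum dynamic flow value within a factor of $2^{m^{1-\eps}}$ or $2^{N^{1/2-\eps}}$. This holds for acyclic series-parallel graphs in which the only change is that the unique edge leaving $s$ drops to capacity zero once.
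\end{theorem}
\begin{proof}
Let the max-cut instance have $n$ vertices, none of them isolated, and edges numbered $0,\dots,k-1$. Then $n\le2k$. Let $\gamma^*$ be the maximum number of bichromatic edges. Set $q=k^{\lceil2/\eps\rceil}$, $M=2^q$, and $T=(2M)^{2k}$. We write transit times in base $2M$ and reserve the digits $2j$ and $2j+1$ for edge $j$.

For an edge $j$ and a color $i\in\{0,1\}$, the \emph{digit gadget} $D_{j,i}$ is a chain of $q$ pairs of parallel edges. For $\ell\in[0,q)$, pair $\ell$ has transit times $0$ and $2^\ell(2M)^{2j+i}$. A path through the gadget can thus add any value in $[0,M)$ to digit $2j+i$. The \emph{vertex gadget} of a vertex $w$ consists of two parallel branches, one for each color $i$. Branch $i$ is a chain that contains one copy of $D_{j,i}$ for each edge $j$ incident to $w$.

Connect all vertex gadgets in series, from a vertex $x$ to a vertex $y$, and give their edges capacity $T$. Add edges $(s,x)$ and $(y,t)$ with transit time $0$. The edge $(s,x)$ has capacity $T$ before time $1$ and capacity zero from then on. The edge $(y,t)$ has capacity $1$. The resulting network $G$ has $m=8kq+2$ edges and length $N=O(k^2q^2)$.

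On any path, at most two digit gadgets contribute to the same digit. So there are no carries, and all paths have transit time less than $T$. All flow leaves $s$ at time $0$, and each copy of $(y,t)$ carries at most one unit. Hence $\val(G)$ is at most the number of distinct transit times of $x$--$y$ paths. Equality holds, because we can send one unit along one path of each transit time.

A choice of branches is a two-coloring. Fix one with $\gamma$ bichromatic edges. For a bichromatic edge $j$, the two gadgets write to different digits, and the pair of digits $2j,2j+1$ takes $M^2$ values. For any other edge, they write to the same digit, and the pair takes $2M-1$ values. Different edges are independent. The number of transit times for this coloring is therefore $M^{2\gamma}(2M-1)^{k-\gamma}$, which lies between $M^{k+\gamma}$ and $2^kM^{k+\gamma}$. Taking the union over all $2^n$ colorings gives
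\[
M^{k+\gamma^*}\le\val(G)\le2^{3k}M^{k+\gamma^*}.
\]
Thus $\val(G)\ge M^{k+\gamma_0}$ if $\gamma^*\ge\gamma_0$, and $\val(G)\le2^{3k-q}M^{k+\gamma_0}$ otherwise. Any approximation with a factor below $2^{q-3k}$ distinguishes these cases. Both $m^{1-\eps}$ and $N^{1/2-\eps}$ are in $O((kq)^{1-\eps})$, and $(kq)^{1-\eps}\le q/k$ because $q^\eps\ge k^2$. So both are smaller than $q-3k$ once $k$ exceeds a constant.
\qed
\end{proof}

The same constructions work in two further settings of~\cite{bfw}.

\begin{corollary}
The hardness statements of Theorems~\ref{thm:pspace} and~\ref{thm:inapprox} also hold for a finite horizon with static capacities and one transit time change, and for infinite considered time with two capacity changes.
\end{corollary}
\begin{proof}
In the first setting, raise the transit time of $(s,x)$ to $T$ instead of closing the edge. In the second setting, let $(s,x)$ additionally be closed before time $0$. In both constructions, every path that starts while $(s,x)$ is open ends before time $T$. So removing the horizon does not change the value.
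\qed
\end{proof}

On acyclic graphs with one capacity change, the exponents $1$ and $1/2$ in Theorem~\ref{thm:inapprox} cannot be increased unless $\text{P}=\text{NP}$.

\begin{theorem}
\label{thm:approx}
For acyclic networks with one capacity change and a finite horizon, the maximum dynamic flow value can be approximated in polynomial time within a factor of $2^{O(\min\{m,\sqrt N\})}$.
\end{theorem}
\begin{proof}
We use the normal form, which is acyclic and only larger by a constant factor. For each edge capacity $u>0$, let $d_u$ denote the shortest transit times in the subgraph of edges with capacity at least $u$. Let $J_u$ be the interval of all $\theta$ at which $e^*$ is open and $d_u(s,a)\le\theta<T-d_u(b,t)$. If $J_u$ is not empty, the two shortest paths and $e^*$ form a path, along which we can send $u|J_u|$ units in total. We output the maximum $\mu$ of these amounts and of the optimum without $e^*$, which is computable in polynomial time~\cite{ff}.

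Let $D$ be the number of distinct transit times of paths in the graph, including the empty path. Decompose a maximum flow in the time-expanded network into paths. Those avoiding $e^*$ carry at most $\mu$. Assign each other path to an edge $e$ of smallest capacity on it. Such a path enters $e^*$ at a time in $J_{u_e}$. It enters $e$ earlier or later by the transit time of a subpath, and by acyclicity the sign depends only on $e$. So the paths assigned to $e$ use at most $D|J_{u_e}|$ copies of $e$ and carry at most $D\mu$. This shows $\val(G)\le(1+mD)\mu$.

Clearly $D\le2^m$. Moreover, at most $\sqrt N$ transit times have more than $\sqrt N$ bits, and the others sum to at most $m2^{\sqrt N}$. Hence $D\le2^{\sqrt N}(m2^{\sqrt N}+1)$.
\qed
\end{proof}

\section{Minimum Cuts with Long or Infinite Considered Time}
\label{sec:long}

We now turn to the tractable case. Bl\"asius, Feilhauer, and Westenfelder~\cite{bfw} state that, for infinite considered time and one capacity change, there is a minimum cut in which each vertex changes at most once, with all changes in the same direction. They add that a linear program finds the best such transition if the partitions before and after it are given. We do not rely on these statements. We obtain both the partitions and the transition from static flows and prove optimality directly.

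Consider a network in normal form, not necessarily acyclic, whose change happens at time $\theta_0$. By reversing time, we can assume that $e^*=(a,b)$ opens, with capacity $c\ge1$. Let $G_0$ and $G_1$ be the static networks without and with $e^*$. Let $L=1+\sum_e\tau_e$ and $U=\sum_eu_e$, where the sums are over $G_1$. Throughout this section we assume
\begin{equation}
\label{eq:far}
\min\{\theta_0,T-\theta_0\}\ge40L^2U .
\end{equation}

We use transit times as costs and call them \emph{lengths}; backward edges in a residual network have the negated length. Every simple residual path or cycle has length strictly between $-L$ and $L$. Among static flows of a given value, a flow has minimum cost if and only if it has no negative residual cycle, and maximum cost if and only if it has no positive one~\cite{amo}. All static flows below are chosen integral.

A \emph{pseudo-flow} $F$ respects the capacities but may violate flow conservation. Let $\ex_F(p)$ be the inflow minus the outflow at a vertex $p$. For a vertex set $X$, let $\res_F(X)$ be the unused capacity of the edges leaving $X$ plus the flow on the edges entering $X$. In a finite network,
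\begin{equation}
\label{eq:cut}
\capacity(X)=\res_F(X)+\sum_{p\notin X}\ex_F(p).
\end{equation}
We call $X$ \emph{tight} for $F$ if $\res_F(X)=0$, that is, if no residual edge leaves $X$.

We also use time expansions over all of $\Z$. A \emph{timed} path or cycle is the walk in the expansion obtained by fixing a start time, and for a cycle also a \emph{base} vertex at which it starts. A static flow $h$ induces a \emph{steady flow}, which puts $h_e$ on every copy of $e$. It is the sum of all timed versions of the paths and cycles in a decomposition of $h$. If $X$ is tight for this flow, none of the timed paths enters $X$. This gives the following rule.
\begin{quote}
$(*)$ A set $X$ that is tight for a steady flow remains tight if we delete timed paths that start outside $X$ or end inside $X$.
\end{quote}
If $g$ is a flow in the residual network of $h$, a set is tight for $h+g$ exactly if it is tight for $g$ in that network. So the rule applies to the paths of $g$ as well.

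\subsection{Constructing the Cut}

Let $f_0$ be a minimum-cost maximum flow in $G_0$ that decomposes into paths, and let $R$ be its residual network. Let $A$ be the set of vertices reachable from $s$ in $R$, and let $B$ be the set of vertices that can reach $t$. These sets are disjoint, and no edge of $R$ leaves $A$ or enters $B$. Let $\alpha$ and $\beta$ be the maximum values of an $s$--$a$ flow and of a $b$--$t$ flow in $R$. By the normal form, both are at most $c$. We choose an $s$--$a$ flow $g_A$ in $R[A]$ and a $b$--$t$ flow $g_B$ in $R[B]$, both of value $\min\{\alpha,\beta\}$. A flow of value zero means a circulation.
\begin{description}
\item[Case 1: $\beta\le\alpha$.] Both flows decompose into paths, and $g_B$ has minimum cost. This is possible because $R$ has no negative cycle.
\item[Case 2: $\alpha<\beta$.] The flow $g_B$ decomposes into paths. The flow $g_A$ has \emph{maximum} cost and may contain cycles.
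\end{description}
In the second case, the bottleneck lies in front of $e^*$, and it pays to have as much flow as possible in transit when $e^*$ opens.

Let $f$ be the $s$--$t$ flow in $G_1$ that consists of $f_0+g_A+g_B$ and $\min\{\alpha,\beta\}$ units on $e^*$. Let $R'$ be its residual network without the edges arising from $e^*$. As before, no edge of $R'$ leaves $A$ or enters $B$.

In Case~1, $R'[B]$ has no negative cycle. Let $d(v)$ be the length of a shortest $b$--$v$ path in $R'[B]$, or $\infty$ if there is none, and set
\[
X^*=\bigl((V\setminus B)\times\Z\bigr)\cup\{(v,\theta)\mid v\in B,\ \theta\ge\theta_0+d(v)\}.
\]
In Case~2, $R'[A]$ has no positive cycle. Let $\ell(v)$ be the length of a longest $v$--$a$ path in $R'[A]$, or $-\infty$ if there is none, and set
\[
X^*=\{(v,\theta)\mid v\in A,\ \theta<\theta_0-\ell(v)\}.
\]
In both cases, $X^*$ equals a fixed vertex set $S_0$ at all times up to $\theta_0-L$ and a fixed set $S_1$ from time $\theta_0+L$ on. The set $S_0$ is $V\setminus B$ or $A$. It contains $A$, does not contain $t$, and is tight for $f_0$.

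Define $F^*$ from the steady flow of $f$ as follows. Delete the timed paths of $g_A$ that end before $\theta_0$, the timed paths of $g_B$ that start before $\theta_0$, and the flow on $e^*$ before $\theta_0$. Then $F^*$ respects the capacities, including the opening of $e^*$, and conserves flow at all vertices other than $s$ and $t$.

\begin{lemma}
\label{lem:middle}
The set $X^*$ is tight for $F^*$. Moreover, $f$ is a maximum flow and $S_1$ is a minimum cut of $G_1$.
\end{lemma}
\begin{proof}
For an edge $(v,w)$ of length $\tau$ we have $d(w)\le d(v)+\tau$ in $R'[B]$ in Case~1, and $\ell(v)\ge\tau+\ell(w)$ in $R'[A]$ in Case~2. Since no edge of $R'$ leaves $A$ or enters $B$, no copy of an edge of $R'$ leaves $X^*$. So, apart from $e^*$, the set $X^*$ is tight for the steady flow of $f$.

If $\min\{\alpha,\beta\}>0$, then $a\in A$ and $b\in B$, and in both cases $(a,\theta)\in X^*$ and $(b,\theta)\notin X^*$ for all $\theta<\theta_0$. By $(*)$, the deletions preserve tightness. If $\min\{\alpha,\beta\}=0$, nothing is deleted.

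Consider a copy of $e^*$ at a time $\theta\ge\theta_0$. In Case~1, its head is in $X^*$, and so is its tail if it carries flow. In Case~2, neither end is in $X^*$. So $X^*$ is tight for $F^*$. Looking at late times shows that $S_1$ is tight for $f$. In Case~1 we have $s\notin B$, and $d(t)=\infty$ because $g_B$ is a maximum flow. In Case~2 we have $t\notin A$, and $\ell(s)=-\infty$ because $g_A$ is a maximum flow. Thus $s\in S_1$ and $t\notin S_1$, which proves the second claim.
\qed
\end{proof}

Near the ends of the time interval we use shortest path distances, as in the construction of Ford and Fulkerson~\cite{ff}. Let $X^0$ be the set of copies that are reachable in the expansion of $R$ from
\[
\bigl(\{s\}\times[0,\infty)\bigr)\cup\bigl(S_0\times[L,\infty)\bigr).
\]
It is tight for the steady flow of $f_0$, is contained in $S_0\times\Z$, and equals $S_0$ from time $L$ on. As $R$ has no negative cycle and its paths have length greater than $-L$, it contains no copy of $s$ with negative time. By $(*)$, it remains tight when the timed paths of $f_0$ that start before time $0$ are deleted.

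Symmetrically, let $f_1$ be a minimum-cost maximum flow in $G_1$ that decomposes into paths. The minimum cut $S_1$ is tight for $f_1$. Let $X^1$ be the set of copies that cannot reach
\[
\bigl(\{t\}\times(-\infty,T)\bigr)\cup\bigl((V\setminus S_1)\times(-\infty,T-L)\bigr)
\]
in the expansion of the residual network of $f_1$. It contains $S_1\times\Z$, equals $S_1$ before time $T-L$, and contains $(t,\theta)$ exactly for $\theta\ge T$. It is tight for the steady flow of $f_1$, also after deleting the timed paths that end at time $T$ or later.

Our cut $X$ agrees with $X^0$ on $[0,L)$, with $X^*$ on $[L,T-L)$, and with $X^1$ on $[T-L,T)$. In each of these three sets, every vertex changes partition at most once, at a time given by a shortest path computation.

\subsection{Optimality of the Cut}

We do not construct a flow of value $\capacity(X)$. Instead, we show that every minimum cut has two stretches of time in which we know its behavior. There, we can afford to violate flow conservation. Let $B_1$ be the set of vertices that can reach $t$ in the residual network of $f$ in $G_1$.

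\begin{lemma}
\label{lem:quiet}
For every minimum cut $Y$ of the time-expanded network, there are times $\sigma_0\in[4L,\theta_0-4L]$ and $\sigma_1\in[\theta_0+4L,T-4L]$ such that $Y$ contains $A\times[\sigma_0-L,\sigma_0+L]$ and is disjoint from $B_1\times[\sigma_1-L,\sigma_1+L]$.
\end{lemma}
\begin{proof}
Let $P$ be the pseudo-flow that equals $f_0$ on edge copies starting before $\theta_0$ and $f$ on all others. An edge $e$ disturbs flow conservation only through the $\tau_e$ copies missing at each end of the time interval and the $\tau_e$ copies that start before $\theta_0$ and end at $\theta_0$ or later. So the absolute excesses at copies of vertices other than $s$ and $t$ sum to at most $3LU$.

Let $Z$ be the cut that equals $S_0$ before $\theta_0$ and $S_1$ from then on. Only edge copies that span the change contribute to $\res_P(Z)$, so $\res_P(Z)\le LU$. From $\capacity(Y)\le\capacity(Z)$ and~\eqref{eq:cut} we get $\res_P(Y)\le4LU$. By integrality, at most $4LU$ edge copies contribute to $\res_P(Y)$.

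By~\eqref{eq:far}, each of the two ranges in the statement contains $4LU+1$ disjoint intervals of the form $[\sigma-2L,\sigma+2L]$. In each range, choose one in which no contributing edge copy starts, and call the centers $\sigma_0$ and $\sigma_1$. No residual edge with both ends in a chosen interval leaves $Y$.

Let $v\in A$ and $|\theta-\sigma_0|\le L$. A simple $s$--$v$ path in $R$, timed to end in $(v,\theta)$, stays in the first interval and starts in $Y$. Hence $(v,\theta)\in Y$. For $v\in B_1$ and $|\theta-\sigma_1|\le L$, a simple residual $v$--$t$ path, timed to start in $(v,\theta)$, stays in the second interval and ends outside $Y$. Hence $(v,\theta)\notin Y$.
\qed
\end{proof}

To pass from $f$ to $f_1$ around time $\sigma_1$, we need to know where the negative residual cycles of $f$ are.

\begin{lemma}
\label{lem:cycles}
Every negative cycle in the residual network of $f$ in $G_1$ contains a vertex of $S_1\cup B_1$.
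\end{lemma}
\begin{proof}
In Case~1, $S_1$ contains $V\setminus B$ and $b$. A cycle avoiding $S_1$ therefore lies in $R'[B]$ and is not negative.

In Case~2, we have $b\in B$, and $b\in B_1$ because $g_B$ is not a maximum flow. For any $v\in B$, follow a $v$--$t$ path of $R$. If one of its edges is missing in $R'$, the first such edge lies on a path of $g_B$, which we can follow backwards to $b$. Thus $B\subseteq B_1$. Every vertex of $A\setminus S_1$ can reach $a$ in $R'$, and $e^*$ is not saturated because $\alpha<\beta\le c$. Thus $A\setminus S_1\subseteq B_1$. A cycle avoiding $S_1\cup B_1$ therefore avoids $A\cup B$. It is then a cycle of $R$ and not negative.
\qed
\end{proof}

\begin{theorem}
\label{thm:long}
Consider a network with one capacity change whose normal form satisfies~\eqref{eq:far}. The maximum dynamic flow value and a minimum cut, in which each vertex changes partition at most three times, can be computed in polynomial time.
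\end{theorem}
\begin{proof}
The cut $X$ is obtained from a constant number of static flow and shortest path computations. It has at most three changes per vertex, so its capacity can be computed in polynomial time. It remains to show that $X$ is minimum. Let $Y$ be a minimum cut, with $\sigma_0$ and $\sigma_1$ as in Lemma~\ref{lem:quiet}. We turn $F^*$ into a pseudo-flow $F$ on $[0,T)$ in three steps.

First, choose a base for each cycle in the decomposition of $g_A$, and delete the timed cycles that start before $\sigma_0$. These cycles belong to $R$ and have nonnegative length. The deletion thus creates only negative excess, and only in $A\times[\sigma_0,\sigma_0+L]$. The deleted cycles lie inside $X^*$, because $A\subseteq S_0$, so $X^*$ remains tight. Before time $3L$, the flow is now the steady flow of $f_0$.

Second, since $f$ and $f_1$ have the same value, $f_1-f$ decomposes into residual cycles of $f$ whose reversals are residual cycles of $f_1$. As $f_1$ has minimum cost, none of them has positive length. Choose a base on each cycle, and for negative cycles choose it in $S_1\cup B_1$, using Lemma~\ref{lem:cycles}. Add all timed cycles that start at time $\sigma_1$ or later. They use only times after $\theta_0+3L$, where the flow so far is the steady flow of $f$, so the capacities are respected. This creates only positive excess, and only in $(S_1\cup B_1)\times[\sigma_1-L,\sigma_1]$. A residual cycle of $f$ lies entirely inside or entirely outside the tight set $S_1$, so $X^*$ remains tight. After time $T-3L$, the flow is now the steady flow of $f_1$.

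Third, delete the timed paths of $f_0$ that start before time $0$ and the timed paths of $f_1$ that end at time $T$ or later. This changes excesses only at copies of $s$ and $t$. The result is a pseudo-flow $F$ in the time-expanded network with horizon $T$.

The cut $X$ is tight for $F$. Indeed, an edge copy that starts before time $L$ ends before time $2L$. There, $X$ agrees with $X^0$, and $F$ agrees with the truncated steady flow of $f_0$. The symmetric argument with $X^1$ applies to copies that end at time $T-L$ or later. All other copies are unaffected by the third step, and $X$ agrees with $X^*$ at both their ends.

Every vertex copy with negative excess is a copy of $s$ or lies in $A\times[\sigma_0,\sigma_0+L]$. So it belongs to both $X$ and $Y$. Every vertex copy outside $X$ with positive excess is a copy of $t$ or lies in $B_1\times[\sigma_1-L,\sigma_1]$. So it is outside $Y$ as well. With~\eqref{eq:cut} we conclude
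\[
\capacity(Y)\ge\sum_{p\notin Y}\ex_F(p)\ge\sum_{p\notin X}\ex_F(p)=\capacity(X).
\]
Hence $X$ is a minimum cut.
\qed
\end{proof}

For infinite considered time, optimality is defined in~\cite{bfw} through finite intervals. A cut that is constant at early and at late times is minimum if, on every bounded interval, it agrees with a minimum cut for a sufficiently large considered interval. We obtain Conjecture~1 of~\cite{bfw}.

\begin{corollary}
For one capacity change and infinite considered time, a minimum cut can be computed in polynomial time. In this cut, every vertex changes partition at most once, and all changes have the same direction.
\end{corollary}
\begin{proof}
Output $X^*$, whose changes are as claimed. Relative to the time of the capacity change, it does not depend on the considered interval. Given a bounded interval $J$, take any considered interval that satisfies~\eqref{eq:far} and extends beyond $J$ by at least $L$ on both sides. By the proof of Theorem~\ref{thm:long}, the corresponding cut $X$ is minimum, and it agrees with $X^*$ on $J$.
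\qed
\end{proof}

\end{document}
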